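\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\opA}{\mathcal{A}}
\newcommand{\opV}{\mathcal{V}}
\newcommand{\opD}{\mathcal{D}}
\newcommand{\opR}{\mathcal{R}}
\newcommand{\opE}{\mathcal{E}}
\newcommand{\Ch}{\mathcal{X}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Amat}{\mathsf{A}}
\newcommand{\Lmat}{\mathsf{L}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\st}{\mathrm{s}}
\newcommand{\en}{\mathrm{e}}

\title[Optical tomography with finitely many directions]{Optical tomography with finitely many directions: scattering removes the ghosts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Numerical optical tomography usually inverts a radiative transfer equation in which light has only finitely many directions. The classical uniqueness theory does not cover this equation, since an X-ray transform with finitely many views has an infinite dimensional kernel. We prove that in the plane four directions are nevertheless enough. For bounded measurable media of any size and known absorption, the distance between two albedo operators, in a Hilbert--Schmidt type norm, is comparable to the $L^2$ distance between the scattering coefficients. If the scattering is bounded below, the absorption is determined as well. We identify the exact norm in which it is seen, which loses one derivative. We also give a reconstruction that converges factorially from every admissible initial guess. As a consequence, online stochastic gradient descent for the scattering coefficient needs no Tikhonov term, and its rate per sweep of the mesh does not depend on the mesh size.
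\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In optical tomography a body is illuminated from outside, and its optical properties are inferred from the light that comes back out. The standard model is the radiative transfer equation (RTE). In a planar domain $\Omega$, with isotropic scattering, it reads
\begin{equation}\label{eqn:RTE}
v\cdot\nabla f=\sigma(x)\big(\langle f\rangle-f\big)-a(x)f\,.
\end{equation}
Here $f(x,v)$ is the intensity at $x$ in the direction $v$, and $\langle f\rangle$ is its average over directions. The unknowns are the scattering coefficient $\sigma$ and the absorption coefficient $a$. The data is the albedo operator $\opA$, which sends the incoming intensity on $\partial\Omega$ to the outgoing one.

The analytical theory lets $v$ range over the whole circle or sphere. The most singular part of $\opA$ then gives all line integrals of $\sigma+a$, and hence $\sigma+a$ itself~\cite{CS}. The scattering is found afterwards; see \cite{CS,BJ} for dimension three and \cite{SU,Tamasan} for the plane. In dimension three and higher, single scattering can be isolated from the data, and Chung and Hensley~\cite{CH} use this to obtain a Lipschitz estimate with no loss of derivatives. Reconstructions from a few directions are known for models that discard multiple scattering~\cite{FMS,ZSM}. The deterioration of stability in optically thick media is studied in \cite{LLU,Bal}.

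Computations use a different equation, in which $v$ ranges over a finite set, the discrete ordinates. Our starting point is the online method of Chen, Li and Liu~\cite{CLL}. They fire one randomly placed pencil beam at a time and update $\sigma$ by stochastic gradient descent (SGD), with $40$ directions in their tests. They add a Tikhonov term of weight $\alpha$. For the linearized problem they show that the mean error, relative to the penalized minimizer, contracts by the factor $\|I-\eta\mu_\Amat-\eta\alpha\|$. Here $\eta$ is the learning rate and $\mu_\Amat$ is the averaged Hessian of the misfit. They have no lower bound on $\mu_\Amat$, so the guaranteed contraction comes from $\alpha$ alone. In their nonlinear tests the relative error stalls near $0.2$, which they attribute to the penalty.

This leads to a question that we have not found in the literature. \emph{Does the equation that is actually inverted, with its finitely many directions, determine the medium? If so, is the penalty needed?} There is reason for doubt. If light travels only along $\pm v_1,\dots,\pm v_m$, then every function
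\begin{equation}\label{eqn:ghost}
(v_1\cdot\nabla)\cdots(v_m\cdot\nabla)\chi\,,\qquad \chi\in C_c^\infty(\Omega)\,,
\end{equation}
integrates to zero along every ray. These are the ghosts of few-view tomography~\cite{SSW}, and they defeat the first step of the classical argument. The second step fails too, because single and multiple scattering both contribute bounded functions to the kernel of $\opA$.

We show that the scattered light makes up for all the missing views. For every $m\ge2$, and for bounded measurable media with $\sigma$ bounded below, Theorem~\ref{thm:main} gives the two-sided estimate
\begin{equation}\label{eqn:intro}
\|\opA-\tilde\opA\|_2\asymp\|\sigma-\tilde\sigma\|_{L^2}+\|a-\tilde a\|_*\,.
\end{equation}
Up to normalization, the left side is the root mean square misfit of a random pencil beam. The norm $\|\cdot\|_*$ measures primitives along the directions $v_j$. No smallness or smoothness is assumed, and the lower bound on $\sigma$ is not needed if $a$ is known. Thus recovering $\sigma$ is Lipschitz stable in $L^2$, while recovering $a$ loses exactly one derivative. For known $a$, Theorem~\ref{thm:reconstruction} turns the proof into a globally convergent algorithm. On a mesh of size $\delta$, Theorem~\ref{thm:hessian} shows that $O(\delta^{-1}\log\delta^{-1})$ random beams make the Hessian uniformly positive, and that $\delta^{-1}/2$ beams do not. Theorem~\ref{thm:sgd} shows that SGD with $\alpha=0$ converges linearly to the true coefficient.

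Our method is to read the stationary RTE as a hyperbolic system, with a space variable playing the role of time. The closest earlier work is therefore the inverse scattering theory of first order hyperbolic systems, due to Nizhnik and Tarasov~\cite{NT,TN}; see also \cite{SF}, and \cite{Ismailov} for Dirac type systems. The recovery of an off-diagonal potential through solutions with triangular support is their idea, and Lemma~\ref{lemma:dual} is a quantitative block version of it. What we add is the reduction of the albedo problem to such a system, the two-sided estimate for rough coefficients, and the separation of $\sigma$ from $a$. The last step is needed because the hyperbolic system is only determined up to a gauge (compare \cite{ST}), here a matrix gauge that contains all of the attenuation. Lattice models with finitely many directions and finitely many unknowns go back to~\cite{SGKZ}.

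Section~\ref{sec:model} sets up the model, and Section~\ref{sec:inverse} solves the inverse problem. Section~\ref{sec:error} analyzes SGD. Section~\ref{sec:examples} gives examples that show the sharpness of \eqref{eqn:intro}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discrete ordinates model}\label{sec:model}
Let $\Omega\subset\RR^2$ be bounded, open and convex. Let $v_1,\dots,v_m$, $m\ge2$, be pairwise nonparallel unit vectors. We choose their signs so that $\nu\cdot v_j>0$ for a fixed unit vector $\nu$. Let $w_j>0$ be weights with sum $1$. Write $\partial_j=v_j\cdot\nabla$ and $s_{jk}=|\det(v_j,v_k)|$. With $f_j^\pm$ the intensity in the direction $\pm v_j$, equation \eqref{eqn:RTE} becomes
\begin{equation}\label{eqn:SN}
\pm\partial_jf_j^\pm+\tau f_j^\pm=\sigma\sum_{k=1}^mw_ku_k\,,\qquad
u_k=\tfrac12(f_k^++f_k^-)\,,\quad\tau=\sigma+a\,.
\end{equation}
A medium $(\sigma,a)$ is \emph{admissible} if both functions are Borel with values in $[0,B]$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $\Omega$, $B$, the $v_j$ and the $w_j$. Matrices carry the Frobenius norm.

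Let $\Ch_j$ be the set of chords of $\Omega$ parallel to $v_j$, with Lebesgue measure $\mathrm{d}\ell$ in the transversal coordinate, and let $\Ch=\bigcup_j\Ch_j$. The chord in $\Ch_j$ through $x$ is $\ell_j(x)$. For $j\ne k$, the map $x\mapsto(\ell_j(x),\ell_k(x))$ is injective with Jacobian $s_{jk}$. Each chord in $\Ch_j$ is oriented by $v_j$, so it has a start and an end.

By a solution we mean a family of bounded Borel functions $f_j=(f_j^+,f_j^-)^\top$ such that, on every chord in $\Ch_j$, the function $f_j$ is Lipschitz and satisfies its equation almost everywhere. The values at the starts and ends of the chords form two functions $f^\st,f^\en:\Ch\to\RR^2$. Put $\Pi_+=\operatorname{diag}(1,0)$ and $\Pi_-=\operatorname{diag}(0,1)$. The incoming data, the outgoing data and the albedo operator are
\begin{equation}\label{eqn:inout}
\phi=\Pi_+f^\st+\Pi_-f^\en\,,\qquad\psi=\Pi_-f^\st+\Pi_+f^\en\,,\qquad\opA\phi=\psi\,.
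\end{equation}

We work in the algebra $\Alg$ of operators
\[
(X\phi)(\ell')=M_X(\ell')\phi(\ell')+\int_\Ch K_X(\ell',\ell)\phi(\ell)\rd\ell\,,
\]
where the \emph{multiplier} $M_X$ and the \emph{kernel} $K_X$ are bounded $2\times2$ matrix functions. Both are determined by $X$ up to null sets, since a nonzero multiplication operator on $L^2(\Ch)$ is not compact. Define
\begin{gather*}
\|X\|_\infty=\|M_X\|_{L^\infty}+\|K_X\|_{L^\infty}\,,\qquad
\|X\|_2^2=\|M_X\|^2_{L^2}+\|K_X\|^2_{L^2}\,,\\
\|X\|_\ell=|M_X(\ell)|+\|K_X(\cdot,\ell)\|_{L^2}+\|M_X\|_{L^2}
+\Big\|\int_\Ch|K_X(\cdot,\ell'')|\rd\ell''\Big\|_{L^2}\,.
\end{gather*}
The last quantity controls the response to one beam along $\ell$. Statements about it are always meant for almost every $\ell$. A product $XY$ has multiplier $M_XM_Y$ and kernel
\[
M_X(\ell')K_Y(\ell',\ell)+K_X(\ell',\ell)M_Y(\ell)+\int_\Ch K_X(\ell',\ell'')K_Y(\ell'',\ell)\rd\ell''\,.
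\]
Since $\Ch$ has finite measure, each of the three norms satisfies
\begin{equation}\label{eqn:module}
\|YXZ\|\lesssim\|Y\|_\infty\|X\|\,\|Z\|_\infty\,.
\end{equation}

All our boundary value problems will be solved by the next lemma.

\begin{lemma}\label{lemma:kernel}
Let $R_j$ and $\kappa_{jk}$ be Borel matrix functions bounded by $C$, and let
\[
(\opV g)_j(x)=\sum_{k\ne j}\int_{\ell_j(x)}\kappa_{jk}(x,y)g_k(y)\rd y\,.
\]
Assume $\sum_{n\ge0}\|\opV^n\|\le C$ in the supremum norm. For bounded Borel $\phi$, the equation $g_j(x)=R_j(x)\phi(\ell_j(x))+(\opV g)_j(x)$ has a unique bounded solution, and
\begin{equation}\label{eqn:rep}
g_j(x)=R_j(x)\phi(\ell_j(x))+\int_\Ch H_j(x,\ell)\phi(\ell)\rd\ell\,,\qquad|H_j|\lesssim1\,.
\end{equation}
The same formula holds at the two endpoints of a chord when $R_j$ and $\kappa_{jk}(\cdot,y)$ are given there.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the Neumann series. Apply $\opV$ to the free term and substitute $\ell=\ell_k(y)$, for which $\mathrm{d}\ell=s_{jk}\rd y$. The result is $\int H^0_j(x,\ell)\phi(\ell)\rd\ell$, where
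\[
H^0_j(x,\ell)=s_{jk}^{-1}\kappa_{jk}(x,y)R_k(y)
\]
if $\ell\in\Ch_k$, $k\ne j$, meets $\ell_j(x)$ at a point $y$, and $H^0_j=0$ otherwise. Hence \eqref{eqn:rep} holds with $H(\cdot,\ell)=\sum_n\opV^nH^0(\cdot,\ell)$. The endpoint values follow by inserting \eqref{eqn:rep} into the equation.
\end{proof}

\begin{lemma}\label{lemma:albedo}
For an admissible medium and bounded incoming data, \eqref{eqn:SN} has a unique solution. Moreover $\opA\in\Alg$ and $\|\opA\|_\infty\lesssim1$.
\end{lemma}

\begin{proof}
Put $\theta=e^{-2B\operatorname{diam}\Omega}$. On a chord in $\Ch_j$, regard $\sigma\sum_{k\ne j}w_ku_k$ as a given source, and integrate the equations for $f_j^\pm$ from their inflow points. The term $\sigma w_ju_j$ produces a positive operator of norm at most $1-\theta$, because
\[
\int_0^t\sigma(y)e^{-\int_y^t\tau}\rd y\le1-e^{-\int_0^t\tau}\,.
\]
After summing its Neumann series, the problem takes the form of Lemma~\ref{lemma:kernel}, with bounded nonnegative $R_j$ and $\kappa_{jk}$. Let $\mathbf 1$ have all components equal to $1$. The unscattered term gives $R_j\mathbf 1\ge\theta\mathbf 1$. Since $\mathbf 1$ solves \eqref{eqn:SN} with the additional source $a\ge0$, we have $R_j\mathbf 1+(\opV\mathbf 1)_j\le\mathbf 1$. Thus $\|\opV\|\le1-\theta$, and Lemma~\ref{lemma:kernel} applies.
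\end{proof}

The multiplier $M_\opA$ describes the light that never leaves the line of the beam. The kernel $K_\opA$ describes all other light, of every order of scattering.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inverting for the scattering and absorption coefficients}\label{sec:inverse}
We compare two admissible media, and a tilde marks the objects attached to the second one. For a function $b$ on $\Omega$, extended by zero, and for $x\in\Omega$, set
\begin{gather*}
\opR b(\ell)=\int_\ell b\,,\qquad D_jb(x)=\int_0^\infty b(x-tv_j)\rd t\,,\\
\opD b(x)=\sum_jD_jb(x)+\sum_{j\ne k}\int_0^\infty\!\!\int_0^\infty b(x-tv_j-t'v_k)\rd t\rd t'\,.
\end{gather*}
Let $\|b\|_{L^2_\lambda}=\|e^{-\lambda\nu\cdot x}b\|_{L^2(\Omega)}$. Since $\nu\cdot v_j>0$, Minkowski's inequality gives
\begin{equation}\label{eqn:volterra}
\|\opD b\|_{L^2_\lambda}\le C\lambda^{-1}\|b\|_{L^2_\lambda}\,,\qquad\lambda\ge1\,.
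\end{equation}
Taking $\lambda$ large, we obtain for nonnegative $\Theta,\Theta_0\in L^2(\Omega)$ the Gronwall type implication
\begin{equation}\label{eqn:gronwall}
\Theta\lesssim\Theta_0+\opD\Theta\ \text{ a.e.}\quad\Longrightarrow\quad\|\Theta\|_{L^2}\lesssim\|\Theta_0\|_{L^2}\,.
\end{equation}

\subsection{Hyperbolic formulation}
We first remove the interaction between opposite directions. Let
\[
E=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
\Lmat_j=\begin{pmatrix}0&\tau\\\tau-w_j\sigma&0\end{pmatrix}.
\]
The first component of $E^{-1}f_j$ is $u_j$. Adding and subtracting the equations for $f_j^\pm$ gives
\[
\partial_j(E^{-1}f_j)=\Lmat_jE^{-1}f_j-\sigma\sum_{k\ne j}w_ku_k\begin{pmatrix}0\\1\end{pmatrix}.
\]
Let $\Phi_j$ solve $\partial_j\Phi_j=\Lmat_j\Phi_j$, with $\Phi_j=I$ at the start of each chord, and let $(y_j,z_j)$ be its first row. The matrix $\Lmat_j$ has zero trace and nonnegative entries. Therefore
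\begin{equation}\label{eqn:yz}
|\Phi_j|\lesssim1\,,\qquad\det\Phi_j=1\,,\qquad y_j\ge1\,,\qquad\partial_j(z_j/y_j)=\tau/y_j^2\,.
\end{equation}
The substitution $f_j=E\Phi_jg_j$ turns \eqref{eqn:SN} into
\begin{equation}\label{eqn:g}
\partial_jg_j=\sum_{k\ne j}q_{jk}g_k\,,
\end{equation}
with
\begin{equation}\label{eqn:q}
q_{jk}=w_k\sigma\begin{pmatrix}z_jy_k&z_jz_k\\-y_jy_k&-y_jz_k\end{pmatrix}.
\end{equation}

We now impose nonphysical boundary conditions. Given $\epsilon\in\{\pm1\}^m$, we prescribe both components of $g_j$ at the start of each chord if $\epsilon_j=1$, and at its end if $\epsilon_j=-1$. Call $\epsilon$ \emph{causal} if the vectors $\epsilon_jv_j$ lie in an open half plane. The two constant patterns are causal.

For $j\ne k$, define a pattern $\epsilon(k,j)$ as follows. Set $\epsilon_k=1$. For $i\ne k$, choose $\epsilon_i$ so that $\epsilon_iv_i$ points to the same side of $\RR v_k$ as $-v_j$. A slight rotation of that half plane also contains $v_k$, so $\epsilon(k,j)$ is causal.

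\begin{lemma}\label{lemma:sideways}
Let $q_{jk}$ be any Borel matrices bounded by $C$, and let $\epsilon$ be causal. Then \eqref{eqn:g} has a unique solution with prescribed data $\phi$, and it has the form \eqref{eqn:rep} with $R_j=I$. The maps $\phi\mapsto g^\st$ and $\phi\mapsto g^\en$ belong to $\Alg$, with multiplier $I$ and $\|\cdot\|_\infty\lesssim1$. If $\epsilon=\epsilon(k,j)$, then for every $x\in\Omega$,
\begin{equation}\label{eqn:support}
H(\cdot,\ell_k(x))=0\quad\text{outside}\quad\{x-tv_j-t'v_k:\ t\ge0,\ t'\in\RR\}\,.
\end{equation}
\end{lemma}

\begin{proof}
Extend $q$ by zero. The problem is that of Lemma~\ref{lemma:kernel}, with $R_i=I$ and
\[
(\opV g)_i(x)=\epsilon_i\int_0^\infty\sum_{i'\ne i}(q_{ii'}g_{i'})(x-t\epsilon_iv_i)\rd t\,.
\]
Choose $\nu'$ with $\epsilon_i\nu'\cdot v_i>0$ for all $i$. Let $G_g(t)$ be the supremum of $|g|$ on $\Omega\cap\{\nu'\cdot x\le t\}$, taken to be $0$ if this set is empty. Then $G_{\opV g}(t)\le C\int_{-\infty}^tG_g$. Hence $\|\opV^n\|\le C^n/n!$, and Lemma~\ref{lemma:kernel} applies.

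For $\epsilon=\epsilon(k,j)$, the half plane in \eqref{eqn:support} is mapped into itself by translation along every $\epsilon_iv_i$. So it contains the support of $H^0(\cdot,\ell_k(x))$, and $\opV$ preserves the functions supported in it.
\end{proof}

The pattern $\epsilon\equiv1$ defines the transfer operators
\begin{equation}\label{eqn:T}
T_q:g^\st\mapsto g^\en\,,\qquad T=E\Phi^\en T_qE^{-1}:f^\st\mapsto f^\en\,,
\end{equation}
where $\Phi^\en$ is multiplication by the end values of the $\Phi_j$. Both $\phi$ and $f^\st$ parametrize all solutions of \eqref{eqn:SN}. So \eqref{eqn:inout} yields the familiar relations between scattering and transfer operators~\cite{Redheffer}:
\begin{equation}\label{eqn:pivot}
\begin{gathered}
(\Pi_++\Pi_-T)^{-1}=\Pi_++\Pi_-\opA\,,\\
T(\Pi_++\Pi_-\opA)=\Pi_-+\Pi_+\opA\,,\qquad\opA(\Pi_++\Pi_-T)=\Pi_-+\Pi_+T\,.
\end{gathered}
\end{equation}
Subtracting these relations for the two media, we get
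\begin{align*}
T-\tilde T&=(\Pi_+-\tilde T\Pi_-)(\opA-\tilde\opA)(\Pi_++\Pi_-T)\,,\\
\opA-\tilde\opA&=(\Pi_+-\tilde\opA\Pi_-)(T-\tilde T)(\Pi_++\Pi_-\opA)\,.
\end{align*}
Moreover
\[
E^{-1}(T-\tilde T)E=(\Phi^\en-\tilde\Phi^\en)T_q+\tilde\Phi^\en(T_q-T_{\tilde q})\,,
\]
and this operator has multiplier $\Phi^\en-\tilde\Phi^\en$. By \eqref{eqn:module}, for both $\|\cdot\|_2$ and $\|\cdot\|_\ell$,
\begin{equation}\label{eqn:AT}
\|\opA-\tilde\opA\|\asymp\|\Phi^\en-\tilde\Phi^\en\|+\|T_q-T_{\tilde q}\|\,.
\end{equation}

\subsection{Dual problem}
Put $p_{jk}=q_{jk}-\tilde q_{jk}$ and $|p|=\sum_{j\ne k}|p_{jk}|$. The dual of the second system is
\begin{equation}\label{eqn:dual}
\partial_jg_j^*=-\sum_{k\ne j}\tilde q_{kj}^\top g_k^*\,.
\end{equation}
It has the form \eqref{eqn:g}, so Lemma~\ref{lemma:sideways} applies to it. For $j\ne k$, let $U_{jk}$ be the map from data to $g^\st$ for \eqref{eqn:g} with the pattern $\epsilon(k,j)$. Let $V_{jk}$ be the map from data to $g^{*\en}$ for \eqref{eqn:dual} with the pattern $\epsilon(j,k)$. Define
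\begin{equation}\label{eqn:E}
\opE_{jk}=V_{jk}^\top(T_q-T_{\tilde q})U_{jk}\,.
\end{equation}
This operator pairs two beams whose scattered light is confined to two half planes. The half planes overlap only in a sector behind the crossing point, which is what makes multiple scattering a Volterra term.

Below, a function evaluated at $\ell\cap\ell'$ means its value at the crossing point. It means zero if the chords are parallel or do not meet.

\begin{lemma}\label{lemma:dual}
Almost everywhere,
\begin{gather}
|K_{T_q-T_{\tilde q}}(\ell',\ell)|\lesssim|p|(\ell\cap\ell')+\int_\ell|p|+\int_{\ell'}|p|+\int_\Omega|p|\,,\label{eqn:upper}\\
\big|s_{jk}K_{\opE_{jk}}(\ell_j(x),\ell_k(x))-p_{jk}(x)\big|\lesssim\opD|p|(x)\,.\label{eqn:sector}
\end{gather}
Consequently $\|T_q-T_{\tilde q}\|_2\asymp\|p\|_{L^2}$.
\end{lemma}

\begin{proof}
For solutions of \eqref{eqn:g} and \eqref{eqn:dual} we have $\sum_j\partial_j(g_j^*\cdot g_j)=\sum_{j\ne k}g_j^*\cdot p_{jk}g_k$. Integrating the $j$th term on the left along the chords in $\Ch_j$ gives
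\[
\int_\Ch\big(g^{*\en}\cdot T_qg^\st-g^{*\st}\cdot g^\st\big)=\sum_{j\ne k}\int_\Omega g_j^*\cdot p_{jk}g_k\,.
\]
With $\tilde q$ in place of $q$, and the same $g^\st$, the right side vanishes. Subtracting,
\begin{equation}\label{eqn:green}
\int_\Ch g^{*\en}\cdot(T_q-T_{\tilde q})g^\st=\sum_{j\ne k}\int_\Omega g_j^*\cdot p_{jk}g_k\,.
\end{equation}

Solve the two systems with any two causal patterns and with data $\phi$, $\phi^*$. Write $g^\st=U\phi$ and $g^{*\en}=V\phi^*$, and let $H$, $H^*$ be the kernels in \eqref{eqn:rep}. The left side of \eqref{eqn:green} is $\int\phi^*\cdot\opE\phi$, where $\opE=V^\top(T_q-T_{\tilde q})U$ has zero multiplier. Insert \eqref{eqn:rep} for both solutions on the right side. Since $\phi$ and $\phi^*$ are arbitrary, for almost all $\ell'\in\Ch_j$ and $\ell\in\Ch_k$ we find
\begin{align*}
K_\opE(\ell',\ell)={}&s_{jk}^{-1}p_{jk}(\ell\cap\ell')+\sum_{i\ne j}\int_{\ell'}p_{ji}H_i(\cdot,\ell)+\sum_{i\ne k}\int_\ell H_i^*(\cdot,\ell')^\top p_{ik}\\
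&+\sum_{i\ne i'}\int_\Omega H_i^*(\cdot,\ell')^\top p_{ii'}H_{i'}(\cdot,\ell)\,.
\end{align*}
The first term is absent if $j=k$.

The pattern $\epsilon\equiv1$ for $g$ and the pattern $\epsilon\equiv-1$ for $g^*$ give $U=V=I$. This proves \eqref{eqn:upper}.

Now use the patterns of \eqref{eqn:E}, and take $\ell'=\ell_j(x)$, $\ell=\ell_k(x)$. By \eqref{eqn:support}, the three integrals extend only over the ray $\{x-tv_j\}$, the ray $\{x-t'v_k\}$ and the sector $\{x-tv_j-t'v_k\}$, where $t,t'\ge0$. This proves \eqref{eqn:sector}.

Estimate \eqref{eqn:upper} gives $\|T_q-T_{\tilde q}\|_2\lesssim\|p\|_{L^2}$. Conversely, \eqref{eqn:sector}, \eqref{eqn:gronwall} and \eqref{eqn:module} give
\[
\|p\|_{L^2}\lesssim\sum_{j\ne k}\|\opE_{jk}\|_2\lesssim\|T_q-T_{\tilde q}\|_2\,.\qedhere
\]
\end{proof}

\subsection{Uniqueness and stability}
It remains to extract $\sigma$ and $a$ from $q$. Define
\[
\|b\|_*=\|\opR b\|_{L^2(\Ch)}+\sum_j\|D_jb\|_{L^2(\Omega)}\,.
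\]
Since $b=\partial_1D_1b$, we have $\|b\|_{H^{-1}(\Omega)}\lesssim\|b\|_*\lesssim\|b\|_{L^2(\Omega)}$.

\begin{theorem}\label{thm:main}
Let $m\ge2$. Any two admissible media satisfy
\[
\|\opA-\tilde\opA\|_2\le C\big(\|\sigma-\tilde\sigma\|_{L^2}+\|a-\tilde a\|_*\big)\,.
\]
Assume in addition that either $a=\tilde a$, or $\sigma\ge\sigma_{\min}>0$. Then
\[
\|\sigma-\tilde\sigma\|_{L^2}+\|a-\tilde a\|_*\le C'\|\opA-\tilde\opA\|_2\,,
\]
with $C'=C$ in the first case and $C'=C/\sigma_{\min}$ in the second. In both cases $\opA=\tilde\opA$ implies that the media agree almost everywhere.
\end{theorem}

\begin{proof}
Let $h=\sigma-\tilde\sigma$, $b=a-\tilde a$ and $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\Lmat_j-\tilde\Lmat_j=bS+O(|h|)$, and
\[
\tilde\Phi_j^{-1}\Phi_j-I=D_j\big[\tilde\Phi_j^{-1}(\Lmat_j-\tilde\Lmat_j)\Phi_j\big]\,.
\]
The matrix $\tilde\Phi_j^{-1}S\Phi_j$ is uniformly Lipschitz along the chords in $\Ch_j$. So we may integrate by parts in the term that contains $b$. Multiplying by $\tilde\Phi_j$, we obtain
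\begin{align}
\Phi_j-\tilde\Phi_j&=(D_jb)\,S\Phi_j+O\big(D_j|D_jb|+D_j|h|\big)&&\text{in }\Omega\,,\label{eqn:Phi}\\
\Phi^\en-\tilde\Phi^\en&=(\opR b)\,S\Phi^\en+O\big(\opR|D_jb|+\opR|h|\big)&&\text{on }\Ch_j\,.\label{eqn:Phiend}
\end{align}
From \eqref{eqn:q},
\begin{equation}\label{eqn:p}
|p|\lesssim|h|+\sum_j|\Phi_j-\tilde\Phi_j|\,.
\end{equation}
These three estimates, \eqref{eqn:AT} and Lemma~\ref{lemma:dual} prove the upper bound.

For the lower bound, set
\[
\Theta=|h|+\sum_j\big(|\Phi_j-\tilde\Phi_j|+|D_jb|\big)\,.
\]
The lower left entry of $q_{12}$ is $-w_2\sigma y_1y_2$, and $y_1y_2\ge1$. Hence $|h|\lesssim|p|+\sum_j|\Phi_j-\tilde\Phi_j|$. Together with \eqref{eqn:Phi}, this gives
\begin{equation}\label{eqn:Theta}
\Theta\lesssim|p|+\sum_j|D_jb|+\opD\Theta\,.
\end{equation}
If $b=0$, then \eqref{eqn:gronwall} yields $\|\Theta\|_{L^2}\lesssim\|p\|_{L^2}$.

Suppose instead that $\sigma\ge\sigma_{\min}$. Put $r_j=z_j/y_j$ and pick any $k\ne j$. The first columns of $q_{jk}$ and $\tilde q_{jk}$ satisfy
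\[
[p_{jk}]_{11}+\tilde r_j[p_{jk}]_{21}=w_k\sigma y_jy_k\,(r_j-\tilde r_j)\,.
\]
Thus $|r_j-\tilde r_j|\lesssim|p|/\sigma_{\min}$. The last identity in \eqref{eqn:yz}, for both media, gives
\[
b=y_j^2\,\partial_j(r_j-\tilde r_j)-h+\tilde\tau\big(y_j^2/\tilde y_j^2-1\big)\,.
\]
Apply $D_j$ and integrate the first term by parts. Here $y_j$ is uniformly Lipschitz along the chord, and $r_j=\tilde r_j=0$ at its start. We get
\[
|D_jb|\lesssim\sigma_{\min}^{-1}\big(|p|+D_j|p|\big)+D_j\Theta\,.
\]
Insert this into \eqref{eqn:Theta} and use \eqref{eqn:gronwall}. The result is $\|\Theta\|_{L^2}\lesssim\sigma_{\min}^{-1}\|p\|_{L^2}$.

Finally, $S\Phi^\en$ has a bounded inverse, so \eqref{eqn:Phiend} gives
\[
\|\opR b\|_{L^2}\lesssim\|\Phi^\en-\tilde\Phi^\en\|_2+\|\Theta\|_{L^2}\,.
\]
In both cases Lemma~\ref{lemma:dual} and \eqref{eqn:AT} complete the proof.
\end{proof}

\subsection{Reconstruction procedure}
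Let $a$ be known. The operator $U_{12}$ depends on the unknown medium, but it can be computed from the data. Indeed, let $P$ be multiplication by the indicator of those $\Ch_i$ with $\epsilon_i=1$ in the pattern $\epsilon(2,1)$. The data of a solution for this pattern is $Pg^\st+(I-P)T_qg^\st$. Hence
\begin{equation}\label{eqn:U}
U_{12}=\big(P+(I-P)T_q\big)^{-1}\,.
\end{equation}

\begin{algo}\label{alg:rec}
\emph{Data:} $\opA$, $a$, and an admissible initial guess $\sigma_0$.
\begin{itemize}
\item[] Step I: find $T$ from \eqref{eqn:pivot}. The multiplier of $E^{-1}TE$ is $\Phi^\en$. Find $T_q$ from \eqref{eqn:T} and $U_{12}$ from \eqref{eqn:U}. Set $n=0$.
\item[] Step II: take $(\sigma_n,a)$ as the second medium. Compute $\tilde y_1$, $\tilde y_2$ and the operator $\opE_{12}$ in \eqref{eqn:E}.
\item[] Step III: let $\sigma_{n+1}(x)$ be the point of $[0,B]$ closest to
\[
\sigma_n(x)-\frac{s_{12}\,\big[K_{\opE_{12}}(\ell_1(x),\ell_2(x))\big]_{21}}{w_2\,\tilde y_1(x)\tilde y_2(x)}\,.
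\]
Increase $n$ by one and return to Step II.
\end{itemize}
\end{algo}

\begin{theorem}\label{thm:reconstruction}
For every admissible medium and every admissible $\sigma_0$, Algorithm~\ref{alg:rec} satisfies
\[
\|\sigma_n-\sigma\|_{L^2}\le(C/n)^n\,\|\sigma_0-\sigma\|_{L^2}\,,\qquad n\ge1\,.
\]
\end{theorem}

\begin{proof}
Put $h_n=\sigma-\sigma_n$. By \eqref{eqn:sector} and \eqref{eqn:q}, the expression in Step III equals
\[
\sigma\,\frac{y_1y_2}{\tilde y_1\tilde y_2}+O(\opD|p|)\,.
\]
Since $b=0$, \eqref{eqn:Phi} and \eqref{eqn:p} give $|y_j-\tilde y_j|\lesssim\opD|h_n|$ and $|p|\lesssim|h_n|+\opD|h_n|$. Projection onto $[0,B]$ does not increase the error, so
\[
|h_{n+1}|\lesssim\opD|h_n|+\opD^2|h_n|\,.
\]
By \eqref{eqn:volterra}, $\|h_n\|_{L^2}\le e^{\lambda\operatorname{diam}\Omega}(C/\lambda)^n\|h_0\|_{L^2}$ for every $\lambda\ge1$. Choose $\lambda=n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
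\section{Error analysis of the online method}\label{sec:error}
Algorithm~\ref{alg:rec} uses the whole albedo operator. We now return to the setting of \cite{CLL}, where one beam is used at a time. We keep $a$ fixed and write $\opA(\sigma)$. Three facts are needed:
\begin{itemize}
\item[1.] on average, a beam sees every perturbation of $\sigma$;
\item[2.] no single beam reacts too strongly, which sets the learning rate;
\item[3.] the linearization error is small, uniformly in the mesh.
\end{itemize}
We collect them in Lemma~\ref{lemma:derivative}. The Hessian is then treated in Theorem~\ref{thm:hessian} and the iteration in Theorem~\ref{thm:sgd}.

\begin{lemma}\label{lemma:derivative}
There is $\rho_0>0$ with the following property. At every admissible $\sigma$, the map $\opA$ has a derivative $\opA'(\sigma)$ from bounded Borel functions to $\Alg$, and for real $h$:
\begin{itemize}
\item[1.] $\|\opA'(\sigma)h\|_2\asymp\|h\|_{L^2}$;
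\item[2.] $\|\opA'(\sigma)h\|_\ell\lesssim\|h\|_{L^2(\ell)}+\big\|\opR|h|\big\|_{L^2(\Ch)}$;
\item[3.] if $\sigma+h$ is admissible and $\sup|h|\le\rho_0/2$, then
\[
\|\opA(\sigma+h)-\opA(\sigma)-\opA'(\sigma)h\|_2\lesssim\sup|h|\,\|h\|_{L^2}\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The series that define $\Phi_j$ and $T_q$ converge for complex $\sigma$, uniformly on bounded sets. So $T$ is a holomorphic function of $\sigma$ with values in $(\Alg,\|\cdot\|_\infty)$, bounded and Lipschitz on bounded sets. At admissible $\sigma$, the inverse of $\Pi_++\Pi_-T$ is uniformly bounded, by \eqref{eqn:pivot} and Lemma~\ref{lemma:albedo}. It remains so for complex coefficients within a uniform distance $2\rho_0$. Thus \eqref{eqn:pivot} extends $\opA$ holomorphically and boundedly to these coefficients. The proofs of \eqref{eqn:AT}, \eqref{eqn:upper} and \eqref{eqn:Phi}--\eqref{eqn:p} use only boundedness and $\det\Phi_j=1$. They therefore hold for the extension, and so does the upper bound in Theorem~\ref{thm:main}.

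1. Let $h_\pm$ be the positive and negative parts of $h$. Apply Theorem~\ref{thm:main}, with $B+1$ in place of $B$, to $\sigma+th_+$ and $\sigma+th_-$. Divide by $t$ and let $t\downarrow0$.

2. Consider first two coefficients that differ by $h$. From \eqref{eqn:upper},
\[
\|T_q-T_{\tilde q}\|_\ell\lesssim\|p\|_{L^2(\ell)}+\big\|\opR|p|\big\|_{L^2}\,.
\]
By \eqref{eqn:Phi} and \eqref{eqn:p}, $|p|\lesssim|h|+\sum_j\beta_j$, where $\beta_j(x)=\opR|h|(\ell_j(x))$. If $\ell\in\Ch_j$, then $\|\beta_j\|_{L^2(\ell)}\lesssim\|h\|_{L^2(\ell)}$. If $\ell\notin\Ch_j$, transversality gives $\|\beta_j\|_{L^2(\ell)}\lesssim\|\opR|h|\|_{L^2}$. Also
\[
\|\opR\beta_j\|_{L^2}\lesssim\|\beta_j\|_{L^2(\Omega)}\lesssim\big\|\opR|h|\big\|_{L^2}\,,
\]
and $|\Phi^\en-\tilde\Phi^\en|\lesssim\opR|h|$ by \eqref{eqn:Phiend}. By \eqref{eqn:AT}, the asserted bound holds for $\|\opA-\tilde\opA\|_\ell$. Now replace $h$ by $th$, divide by $t$, and let $t\to0$ along a sequence.

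3. Let $r=\rho_0/\sup|h|\ge2$. On the circle $|\zeta|=r$ we have $\|\opA(\sigma+\zeta h)-\opA(\sigma)\|_2\lesssim r\|h\|_{L^2}$. By Cauchy's estimate, the $n$th Taylor coefficient in $\zeta$ has norm at most $Cr^{1-n}\|h\|_{L^2}$. Sum over $n\ge2$ at $\zeta=1$.
\end{proof}

Now let $\Omega=(0,1)^2$. Let $W_\delta\subset L^2(\Omega)$ be the space of functions that are constant on the cells of the square mesh of size $\delta$, with $1/\delta$ an integer. An experiment $\gamma=(\ell,\pm)$ is a pencil beam sent along $\ell$ from one of its two endpoints. We draw $\gamma$ uniformly.

For $X\in\Alg$, let $X_\gamma$ be the column of $(M_X(\ell),K_X(\cdot,\ell))$ selected by the sign. It lies in the Hilbert space $\RR^2\times L^2(\Ch;\RR^2)$, whose norm we write as $|\cdot|$. The outcome of the experiment $\gamma$ is $\opA(\sigma)_\gamma$. We have
\begin{equation}\label{eqn:mean}
\EE|X_\gamma|^2=\frac{\|X\|_2^2}{2|\Ch|}\,,\qquad|X_\gamma|\le\|X\|_\ell\,.
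\end{equation}
Let $\Amat_\gamma(\sigma)$ be the linear map $h\mapsto(\opA'(\sigma)h)_\gamma$ on $W_\delta$. A cell has area $\delta^2$ and meets $\ell$ in length at most $\sqrt2\delta$. Hence $\|h\|_{L^2(\ell)}^2\le\sqrt2\delta^{-1}\|h\|_{L^2}^2$ on $W_\delta$. Part 2 of the lemma, applied to a countable dense subset of $W_\delta$, gives
\begin{equation}\label{eqn:single}
\|\Amat_\gamma(\sigma)\|^2\le C/\delta\qquad\text{for almost every }\gamma\,.
\end{equation}
All constants in this section are independent of $\delta$.

\begin{theorem}\label{thm:hessian}
Fix an admissible $\sigma$, draw $\gamma_1,\dots,\gamma_N$ independently, and let
\[
\mu_\Amat=\frac1N\sum_{k=1}^N\Amat_{\gamma_k}(\sigma)^\top\Amat_{\gamma_k}(\sigma)\,.
\]
\begin{itemize}
\item[1.] We have $cI\le\EE\mu_\Amat\le CI$. Moreover $\mu_\Amat\ge\frac c2I$ with probability at least $1-\delta^{-2}e^{-N\delta/C}$.
\item[2.] If $N\le1/(2\delta)$, then almost surely $\mu_\Amat$ has an eigenvalue at most $C\delta$.
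\end{itemize}
\end{theorem}

\begin{proof}
1. The bounds on the mean follow from part 1 of Lemma~\ref{lemma:derivative} and \eqref{eqn:mean}. We then use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. If $Z_k$ are independent positive semidefinite $d\times d$ matrices with $\|Z_k\|\le R$ and $\sum_k\EE Z_k\ge\mu I$, then $\sum_kZ_k\ge\frac\mu2I$ with probability at least $1-de^{-\mu/(8R)}$. Here $d=\delta^{-2}$, $\mu=cN$, and $R=C/\delta$ by \eqref{eqn:single}.

2. Almost surely, each beam meets fewer than $2/\delta$ cells in positive length. So some cell $Q$ is missed by all of them. Let $h=\delta^{-1}\mathbf 1_Q$, which has norm $1$. The function $\opR|h|$ is at most $\sqrt2$ and is supported on a set of measure $O(\delta)$. Part 2 of Lemma~\ref{lemma:derivative} gives $|\Amat_{\gamma_k}(\sigma)h|^2\lesssim\delta$ for every $k$.
\end{proof}

Fix an admissible background $\bar\sigma\in W_\delta$, and let
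\[
\mathcal C=\{\sigma\in W_\delta:\ 0\le\sigma\le B,\ |\sigma-\bar\sigma|\le\rho\}\,.
\]
The $L^2$ projection $P_{\mathcal C}$ is clipping, cell by cell. Let $\sigma^*$ be the true coefficient. At step $n$ we draw $\gamma_n$ independently of the past and measure
\[
\psi_n=\opA(\sigma^*)_{\gamma_n}+\xi_n\,,\qquad\EE|\xi_n|^2\le\varepsilon^2\,.
\]
The noise $\xi_n$ need not be centered, and it may depend on $\gamma_n$. SGD for the unpenalized misfit $\frac12|\opA(\sigma)_{\gamma_n}-\psi_n|^2$ is
\begin{equation}\label{eqn:sgd}
\sigma_{n+1}=P_{\mathcal C}\Big(\sigma_n-\eta\,\Amat_{\gamma_n}(\sigma_n)^\top\big(\opA(\sigma_n)_{\gamma_n}-\psi_n\big)\Big)\,.
\end{equation}
In the linearized version, the map $\sigma\mapsto\opA(\sigma)$ is replaced throughout by $\sigma\mapsto\opA'(\bar\sigma)\sigma$, and $\mathcal C$ by all of $W_\delta$.

\begin{theorem}\label{thm:sgd}
There are $\rho,c,C>0$, independent of $\delta$ and $\bar\sigma$, such that the following holds in both versions. If $\sigma^*,\sigma_0\in\mathcal C$ and $0<\eta\le c\delta$, then
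\[
\EE\|\sigma_n-\sigma^*\|_{L^2}^2\le(1-c\eta)^n\|\sigma_0-\sigma^*\|_{L^2}^2+C\varepsilon^2\,.
\]
\end{theorem}

\begin{proof}
Given Lemma~\ref{lemma:derivative}, this is the usual argument for randomized Kaczmarz and SGD iterations \cite{SV,NSW,JZZ}. Write
\[
e_n=\sigma_n-\sigma^*\,,\qquad\Amat=\Amat_{\gamma_n}(\sigma_n)\,,\qquad d_n=\opA(\sigma_n)_{\gamma_n}-\psi_n\,.
\]
By \eqref{eqn:single}, $\eta\|\Amat\|^2\le1$ if $c$ is small. Since $P_{\mathcal C}$ is nonexpansive,
\[
\|e_{n+1}\|^2\le\|e_n\|^2-2\eta\langle\Amat e_n,d_n\rangle+\eta|d_n|^2
=\|e_n\|^2-\eta|\Amat e_n|^2+\eta|d_n-\Amat e_n|^2\,.
\]
Condition on the past and use \eqref{eqn:mean}. Part 1 of Lemma~\ref{lemma:derivative} gives $\EE|\Amat e_n|^2\ge c_1\EE\|e_n\|^2$. Next,
\[
d_n-\Amat e_n=-\big(\opA(\sigma_n-e_n)-\opA(\sigma_n)+\opA'(\sigma_n)e_n\big)_{\gamma_n}-\xi_n\,.
\]
In the linearized version the bracket vanishes. In the nonlinear version $\sup|e_n|\le2\rho$, so part 3 applies if $\rho\le\rho_0/4$. In either case
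\[
\EE\|e_{n+1}\|^2\le\big(1-c_1\eta+C\rho^2\eta\big)\EE\|e_n\|^2+2\eta\varepsilon^2\,.
\]
Choose $\rho$ with $C\rho^2\le c_1/2$ and sum the recursion.
\end{proof}

With $\eta=c\delta$, the error is halved every $O(1/\delta)$ experiments until it reaches the noise level. This is the order of the number of beams needed just to cross every cell once. If the true coefficient $\sigma$ is not in $W_\delta$, take for $\sigma^*$ its cell averages. By Theorem~\ref{thm:main}, this adds at most $C\|\sigma-\sigma^*\|_{L^2}$ to $\varepsilon$.

\begin{remark}
The response to a pencil beam contains Dirac masses on the line of the beam, and our misfit gives their amplitudes weight $1$. The boundary $L^2$ misfit of \cite{CLL}, evaluated on a grid, gives them a weight of order $1/\delta$. Any weight $\omega\ge1$ only increases $\mu_\Amat$, so the lower bounds in Theorem~\ref{thm:hessian} persist. The linearized part of Theorem~\ref{thm:sgd} then holds, by the same proof, for $\eta\le c\delta/\omega$ and with the noise measured in the weighted norm.
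\end{remark}

\begin{remark}
We discretize the directions and the coefficient, but \eqref{eqn:SN} is solved exactly in space. The effect of a spatial scheme is not analyzed. The nonlinear part of Theorem~\ref{thm:sgd} is local, although its radius $\rho$ does not shrink with the mesh. Our constants depend on $B$ and on the set of directions, and we claim no uniformity as $B$ or $m$ grows.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}
We close with three exact examples, which show what cannot be improved in Theorem~\ref{thm:main}.

\subsection{Light that stays on the beam}
Let $a=0$. On $\Ch_j$,
\[
\Phi^\en=\exp\left(\opR\sigma\begin{pmatrix}0&1\\1-w_j&0\end{pmatrix}\right).
\]
Since $M_{XY}=M_XM_Y$, formulas \eqref{eqn:T} and \eqref{eqn:pivot} show that $M_\opA$ depends only on $\opR\sigma$. So the whole singular part of $\opA$ is unchanged when a ghost \eqref{eqn:ghost} is added to $\sigma$. Ghosts are detected only by $K_\opA$. If $m=1$, then $K_\opA=0$ and uniqueness fails. Thus two pairs of opposite directions are necessary as well as sufficient.

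\subsection{A region without scattering}
Suppose that $\sigma=0$ on an open set $O\subset\Omega$, and let $a=B/2$. Take $b=\partial_1\cdots\partial_m\chi$, with $\chi\in C_c^\infty(O)$ nonzero and so small that $|b|\le B/2$. Every $D_jb$ is compactly supported in $O$. If $f$ solves \eqref{eqn:SN} for $(\sigma,a)$, then $f_j^\pm e^{\mp D_jb}$ solves it for $(\sigma,a+b)$, with the same boundary values. The two albedo operators coincide. So the positivity of $\sigma$ cannot be dropped when $a$ is unknown.

\subsection{Absorption versus scattering}
Fix $\sigma$ and let $a=B/2$. Take $\tilde a=a+b_t$, where $b_t=\chi(x)\cos(t\xi\cdot x)$. Here $\chi\in C_c^\infty(\Omega)$ is nonzero, $|\chi|\le B/2$, and $\xi\cdot v_j\ne0$ for all $j$. An integration by parts along each chord gives $\|b_t\|_*\le C_{\chi,\xi}/t$. Hence $\|\opA-\tilde\opA\|_2$ decays like $1/t$ or faster. On the other hand, $\|b_t\|_{H^{-s}}$ is of order $t^{-s}$. So the stability of $a$ in $H^{-1}$ cannot be improved to $H^{-s}$ for any $s<1$.

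The nonlinear tests in \cite{CLL} recover $\sigma$ with $a=0$, and recover $a$ with $\sigma=1$, using $m=20$. Theorem~\ref{thm:main} gives uniqueness for both problems. It also separates them: the first is Lipschitz stable in $L^2$ and needs no penalty, while the second is ill posed by exactly one derivative.

\end{document}
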